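# Where Does a Random Head Look? A Short Proof That Frozen-QK Attention Is Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

The power of self-attention is commonly credited to its learned queries and keys. Dong, Noci, Khodak and Li challenged this view with an expressivity theorem: one attention layer with random, frozen query and key weights, followed by an MLP, approximates any continuous causal function on a compact set. Their argument combines the universality of deep transformers with random feature theory in Banach spaces. We give an elementary proof that uses neither. Once all tokens share a large offset, each random head prefers one direction, and moving the $r$-th token in the direction preferred by the $r$-th head makes that head copy it. Hence $m$ heads suffice almost surely for sequences of length $m$, at every accuracy. The tokens are moved by an additive positional embedding. This ingredient is implicit in the original argument, and we show that the theorem is false without it.

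## 1 Introduction

Attention lets a transformer choose which tokens to read, and the choice is normally learned through the query and key matrices. Random transformers nevertheless solve many algorithmic tasks [1]. Dong et al. [2] found that *Frozen-QK*, a transformer whose query and key matrices are never trained, is competitive even on language modeling. They support this with a universal approximation theorem [2, Theorem 5.1], which is our subject. Its proof leaves a basic question open: how does a head that cannot be aimed find the token it needs?

Our answer is that the token can be moved to where the head already looks. Our contributions are as follows:

- We prove the universality of Frozen-QK (Theorem 3.1) from one explicit formula for the positional embedding. Appendix A contains the entire proof. It cites only Tietze's extension theorem and the classical approximation theorem for MLPs.
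- We obtain a sharper conclusion. A single draw of $m$ heads serves all targets and all accuracies, and the number $m$ cannot be lowered.
- We show that the statement fails without a positional embedding. Two independent complements describe what remains true without one (Theorem 4.1) and treat the full Llama block (Theorem 4.2).

## 2 Model Specification

We use the setting in which Dong et al. formalize their theorem [2, Appendix B], with the positional embedding written out. Inputs are sequences $x=(x_1,\dots,x_m)$ in a compact set $K\subset(\mathbb R^n)^m$. A target $f:K\to(\mathbb R^{n'})^m$ is *causal* if $f(x)_i$ depends only on $x_1,\dots,x_i$. All norms are Euclidean, and $[m]=\{1,\dots,m\}$.

**Frozen heads.** Head $r\in[H]$ has matrices $W^Q_r,W^K_r\in\mathbb R^{d_k\times n}$. All their entries are i.i.d. centered Gaussians of positive variance and are never trained. Put $A_r=(W_r^K)^\top W_r^Q/\sqrt{d_k}$. On hidden states $h_1,\dots,h_m$, the head computes

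$$
g_{r,i}=\sum_{j\le i}a^r_{ij}h_j,\qquad a^r_{ij}=\frac{\exp\langle A_rh_i,h_j\rangle}{\sum_{k\le i}\exp\langle A_rh_i,h_k\rangle}. \tag{2.1}
$$

**Trainable components.** The heads pass through value matrices $W_r^v\in\mathbb R^{n\times n}$ and are concatenated. One MLP, shared by all positions, gives the output

$$
T(x)_i=\mathrm{MLP}\big(W_1^vg_{1,i},\dots,W_H^vg_{H,i}\big),\qquad \mathrm{MLP}(z)=W_2\,\phi(W_1z+b). \tag{2.2}
$$

The activation $\phi$ is continuous and not a polynomial, and the hidden width is unrestricted.

**Positional embedding.** The hidden states are $h_j=x_j+p_j$, with trainable $p_1,\dots,p_m\in\mathbb R^n$. This is the embedding in Theorem 3 of Yun et al. [3], on which the proof in [2] rests.

**Two classical facts.** Let $F$ be a continuous map from a compact set $Z\subset\mathbb R^a$ to $\mathbb R^b$. By Tietze's theorem, $F$ extends continuously to $\mathbb R^a$. By the MLP approximation theorem ([4]; [5, Theorem 3.1]), $F$ is a uniform limit on $Z$ of MLPs of the form in (2.2).

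## 3 Results

**One random head per position is enough.**

**Theorem 3.1 (Universality of Frozen-QK).** *Let $n\ge2$, $d_k\ge1$ and $H\ge m$. For almost every draw of the query and key matrices, the following holds. For every compact $K$, every continuous causal $f$ on $K$ and every $\varepsilon>0$, there are a positional embedding, value matrices and an MLP such that*

$$
\max_{x\in K,\ i\in[m]}\|T(x)_i-f(x)_i\|<\varepsilon .
$$

Appendix A gives the proof. It fixes a unit vector $u$ and takes, for large $R$,

$$
p_j=R^2u+Rv_j,\qquad v_j=\frac{A_ju}{\|A_ju\|}. \tag{3.1}
$$

The first term makes all queries nearly parallel, so head $r$ ranks tokens by their component along $v_r$. The second term puts token $r$ at the top of that ranking. The heads therefore hand the prefix to the MLP, which evaluates $f$.

The condition $n\ge2$ concerns the model width, so scalar tokens are covered by appending a zero coordinate. Section 4 also treats width one directly.

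**The positional embedding cannot be dropped.** The statement in [2] does not mention an additive embedding, and without one it is false for every $m\ge2$. On a constant input $(a,\dots,a)$, each head averages identical vectors, so all positions produce the same output. This remains so with rotary embeddings, normalization, skip connections and any number of layers.

Now let $f(x)_i=0$ for $i<m$ and $f(x)_m=\psi(x)e_1$, where $\psi$ is continuous, compactly supported and equal to $1$ at $(a,\dots,a)$. This target is causal, and every such model has error at least $1/2$ on that input.

**Fewer heads are not enough.** Theorem 3.1 allows any output dimension, and in this generality $H\ge m$ is necessary. Let $K$ be the unit sphere of $\mathbb R^{nm}$, and let $f(x)_m=x$ and $f(x)_i=0$ for $i<m$. If $H<m$, then $x\mapsto(g_{r,m})_{r\le H}$ maps $K$ continuously to a space of dimension less than $nm$. By the Borsuk–Ulam theorem, it takes the same value at some pair $x,-x$. The error at one of these two points is at least $1$.

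## 4 Discussion

**Relation to the original proof.** Dong et al. start from the universality theorem of Yun et al. [3] and pass to random weights through Neufeld and Schmocker [6, Theorem 3.2]. These two results do not quite connect. The first concerns deep, unmasked networks and $L^p$ error. The second assumes that the *linear span* of the features is dense. That assumption fails for (2.1), since every head returns $h_1$ at the first position. Our proof uses neither result, and so also closes this gap. All it needs from the initialization is that $A_1u,\dots,A_mu$ are nonzero and point in different directions.

**What survives without a positional embedding.** If $p=0$, a head at position $i$ sees only the current token and the empirical distribution $\mu_{x,i}=\frac1i\sum_{j\le i}\delta_{x_j}$. With enough heads, this is the only obstruction.

**Theorem 4.1 (Frozen-QK without positions).** *Let $n,d_k\ge1$ and $p=0$. Let the MLP receive $x_i$ alongside the first $H$ heads of an infinite i.i.d. sequence. Almost surely, for every compact $K$ containing no zero token, a continuous $f$ can be approximated arbitrarily well as $H\to\infty$ if and only if*

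$$
(x_i,\mu_{x,i})=(x'_{i'},\mu_{x',i'})\quad\Longrightarrow\quad f(x)_i=f(x')_{i'} . \tag{4.1}
$$

The proof, in Appendix B, adapts an argument of Furuya et al. [7].

It follows that the embedding need not be trained if many heads are available. Suppose all tokens have norm at most $\rho>0$, and fix $p_j=3\rho j\,e_1$. The shifted tokens of different positions lie in disjoint balls that avoid the origin. For the shifted sequences, (4.1) is then exactly causality. This gives universality for every $n\ge1$.

**The full Llama block.** The experiments in [2] use rotary embeddings, pre-normalization, skip connections and a gated MLP without biases. They also tie the sizes: the model width is $n=Hd_k$ and the MLP width is $4n$. For tokens $x_j\in\mathbb R^d$ and outputs in $\mathbb R^{d'}$, one such block with a positional embedding is

$$
\begin{aligned}
h_j&=Ex_j+p_j,\qquad z_i=h_i+\Big(W^v_s\sum_{j\le i}a^s_{ij}\hat h_j\Big)_{s\in[H]},\\
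T(x)_i&=U\Big(z_i+W^D\big(\phi(W^G\hat z_i)\odot W^U\hat z_i\big)\Big).
\end{aligned} \tag{4.2}
$$

Here $W^v_s\in\mathbb R^{d_k\times n}$, and $\hat h=\gamma h/\sqrt{\|h\|^2/n+\eta}$ with a trainable gain $\gamma$ and a fixed $\eta\ge0$. The weights $a^s_{ij}$ are the causal softmax of $\langle\Theta_iW^Q_s\hat h_i,\Theta_jW^K_s\hat h_j\rangle/\sqrt{d_k}$, for fixed rotations $\Theta_j$.

**Theorem 4.2 (Frozen-QK Llama block).** *Fix $d_k$, a continuous causal $f$ on a compact set, and $\varepsilon>0$. For all sufficiently large $H$, almost surely the trainable parameters in (4.2) can be chosen to give uniform error less than $\varepsilon$.*

The proof, in Appendix C, again assigns heads to positions.

## 5 Related work

**Universality with trained attention.** Yun et al. [3] proved universality for deep transformers, and Kajitsuka and Sato [8] reduced the attention to one layer. Gathering the context and then applying an MLP is an established strategy. Horbatko [9, Lemma I.14] stores each lag in its own rotary head. De Feo [10] recovers the visible tokens exactly by inverting a matrix of softmax weights. Hardening attention with large positional codes appears in Sander and Peyré [11], and position lookup by inner products is standard [12]. We borrow these ideas, but all of these constructions choose their queries and keys.

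**Steering fixed attention.** Likhosherstov et al. [13] realize sparse attention patterns by choosing the inputs to a fixed head. Hsu and Lai [14] steer a random head with soft prompts obtained from linear systems.

The closest work is that of Liu, Andoni and Hsu [15], who also describe the result of [2] as gathering followed by an MLP. Their Theorem 3.3 shows that wide random attention can simulate any trained attention layer through a suitable token embedding. Combined with a construction such as [10], this gives another route to frozen universality: design trained heads, enlarge the width to at least $2Hd_k$, and solve for an embedding that reproduces their queries and keys. Theorem 3.1 needs none of these steps. It reads (3.1) directly off the weights and keeps the given width, as in [2, Appendix B]. We use the linear-system device of [14, 15] only for Theorem 4.2.

**Random features and distributions of tokens.** Fu et al. [16] study permutation-invariant targets for frozen attention with ReLU in place of softmax. Furuya et al. [7] prove universality of deep trained transformers by a Laplace-type transform and the Stone–Weierstrass theorem. Theorem 4.1 carries their method over to frozen heads. Unlike the proof of Theorem 3.1, it gives neither a head count nor a description of what the heads do.

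## 6 Conclusion

Frozen-QK is universal because independent random heads prefer different directions, and a positional embedding can place one token in each. This observation replaces both external results used in the original argument and gives the optimal number of heads.

**Limitations and future work.** Like the original theorem, ours concerns expressivity only. The embedding (3.1) has large norm, we do not bound the MLP width, and we do not claim that training finds these parameters. It would be interesting to test whether trained Frozen-QK models develop a shared offset of this kind. The covariance limit for MixiT in [2] is a separate result, which we do not revisit.

## References

1. Z. Zhong and J. Andreas. Algorithmic capabilities of random transformers. *NeurIPS*, 2024.
2. Y. Dong, L. Noci, M. Khodak and M. Li. Is random attention sufficient for sequence modeling? Disentangling trainable components in the transformer. arXiv:2506.01115, 2025.
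3. C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi and S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.
4. M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
5. A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.
6. A. Neufeld and P. Schmocker. Universal approximation property of Banach space-valued random feature models including random neural networks. arXiv:2312.08410, 2023.
7. T. Furuya, M. V. de Hoop and G. Peyré. Transformers are universal in-context learners. arXiv:2408.01367, 2024.
8. T. Kajitsuka and I. Sato. Are transformers with one layer self-attention using low-rank weight matrices universal approximators? *ICLR*, 2024.
9. L. Horbatko. Sessa: Selective state space attention. arXiv:2604.18580, 2026.
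10. F. de Feo. Approximation theory for transformers. arXiv:2612.28866, 2026.
11. M. E. Sander and G. Peyré. Towards understanding the universality of transformers for next-token prediction. arXiv:2410.03011, 2024.
12. A. Yang et al. The transformer cookbook. arXiv:2510.00368, 2025.
13. V. Likhosherstov, K. Choromanski and A. Weller. On the expressive flexibility of self-attention matrices. *AAAI*, 2023.
14. A. Hsu and R. Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.
15. J. Liu, A. Andoni and D. Hsu. Fixed universal transformers. arXiv:2605.31423, 2026.
16. H. Fu, T. Guo, Y. Bai and S. Mei. What can a single attention layer learn? A study through the random features lens. *NeurIPS*, 2023.

# Appendix

## A Proof of Theorem 3.1

**Theorem (Universality of Frozen-QK).** *If $n\ge2$, $d_k\ge1$ and $H\ge m$, then almost surely the model (2.2) uniformly approximates every continuous causal $f$ on every compact $K$, to any accuracy $\varepsilon>0$.*

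*Proof.* Fix a unit vector $u$. Almost surely $W_r^Qu\ne0$, and given $W^Q_r$, the vector $A_ru$ is then a nondegenerate centered isotropic Gaussian. So the directions $v_r=A_ru/\|A_ru\|$, $r\in[m]$, are independent and uniform on the sphere. As $n\ge2$, they are almost surely distinct. Fix such a draw. By the Cauchy–Schwarz inequality, there is $\delta>0$ with

$$
\langle v_r,v_j\rangle\le1-\delta\qquad(j\ne r).
$$

Take $p_j=R^2u+Rv_j$ and $W^v_r=I$, and let the MLP ignore all heads after the $m$-th. The estimates below are for $R\to\infty$, uniformly over $x\in K$.

**Step 1: head $r$ copies token $r$.** We have

$$
A_rh_i=R^2\|A_ru\|\,v_r+O(R),\qquad h_r-h_j=R(v_r-v_j)+O(1).
$$

Hence there is $c>0$ such that, for $j\ne r$ and large $R$,

$$
\langle A_rh_i,\,h_r-h_j\rangle\ \ge\ \delta\|A_ru\|R^3-O(R^2)\ \ge\ cR^3 .
$$

If $r\le i$, token $r$ is visible from position $i$. Every other visible token then has weight at most $e^{-cR^3}$ and lies within $O(R)$ of $h_r=x_r+p_r$. Therefore

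$$
g_{r,i}-p_r=x_r+o(1)\qquad(r\le i). \tag{A.1}
$$

**Step 2: the heads reveal the position.** If $r>i$, then $g_{r,i}$ is an average of vectors $h_j$ with $j\ne r$, so

$$
\langle v_r,\,g_{r,i}-p_r\rangle\le-\delta R+O(1)\qquad(r>i). \tag{A.2}
$$

Let $Z_i=\{(g_{1,i},\dots,g_{m,i}):x\in K\}$ be the compact set of MLP inputs at position $i$. For $i<r$, the quantity $\langle v_r,z_r-p_r\rangle$ stays bounded on $Z_r$ by (A.1) and tends to $-\infty$ on $Z_i$ by (A.2). Thus $Z_1,\dots,Z_m$ are pairwise disjoint for large $R$.

**Step 3: the MLP evaluates $f$.** By causality, $f(x)_i=F_i(x_1,\dots,x_i)$ for a function $F_i$ on the compact set of length-$i$ prefixes. This function is continuous, because the preimage of a closed set is the projection of a compact subset of $K$. Extend it continuously to $(\mathbb R^n)^i$ by Tietze's theorem, and define

$$
F(z)=F_i(z_1-p_1,\dots,z_i-p_i)\qquad\text{for }z\in Z_i .
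$$

By Step 2, $F$ is well defined and continuous on the compact set $Z_1\cup\dots\cup Z_m$. Each $F_i$ is independent of $R$ and uniformly continuous on bounded sets. So (A.1) gives, for large $R$,

$$
\|F(g_{1,i},\dots,g_{m,i})-f(x)_i\|<\varepsilon/2\qquad(x\in K,\ i\in[m]).
$$

Fix such an $R$, and choose an MLP within $\varepsilon/2$ of $F$ on $Z_1\cup\dots\cup Z_m$. ∎

## B Proof of Theorem 4.1

**Theorem (Frozen-QK without positions).** *Let $p=0$ and let the MLP also receive the current token. Almost surely, on every compact $K$ containing no zero token, the continuous targets approximable as $H\to\infty$ are exactly those satisfying (4.1).*

*Proof.* Put $L_{x,i}(t)=\log\int e^{\langle t,y\rangle}\,d\mu_{x,i}(y)$. Then $g_{r,i}=\nabla L_{x,i}(A_rx_i)$. So every model satisfies (4.1), and so does every limit of models.

For the converse, the pairs $(W^Q_r,W^K_r)$ are almost surely dense in their parameter space. The closure of $\{A_r\}$ then contains every rank-one matrix, so $\{A_rq\}$ is dense in $\mathbb R^n$ for every $q\ne0$. Consider the continuous map

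$$
G:K\times[m]\to(\mathbb R^n)^{\mathbb N},\qquad G(x,i)=(x_i,g_{1,i},g_{2,i},\dots).
$$

Suppose $G(x,i)=G(x',i')$. Then $x_i=x'_{i'}$, and the gradients of $L_{x,i}$ and $L_{x',i'}$ agree on a dense set. Both functions are smooth and vanish at $0$, so they are equal. Distinct exponentials are linearly independent, so $\mu_{x,i}=\mu_{x',i'}$.

A target satisfying (4.1) therefore factors as $f(x)_i=F(G(x,i))$. As in Step 3 above, $F$ is continuous on the compact image of $G$. By the Stone–Weierstrass theorem, $F$ is within $\varepsilon/2$ of a polynomial map in finitely many coordinates. Take $H$ large enough to include these coordinates, and approximate the polynomial map within $\varepsilon/2$ by an MLP. ∎

## C Proof of Theorem 4.2

**Theorem (Frozen-QK Llama block).** *Given $d_k$, a continuous causal $f$ on a compact $K$, and $\varepsilon>0$, the block (4.2) almost surely achieves error less than $\varepsilon$ once $H$ is large enough.*

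*Proof.* Define $F_i$ as in Appendix A, and take a cube $C=[-\rho,\rho]^{dm}$ containing $K$. Choose an ordinary MLP $M$ with

$$
\|M(y,i)-F_i(y_1,\dots,y_i)\|<\varepsilon/2\qquad\text{on }C\times[m].
$$

Take $H$ so large that $4n$ exceeds the hidden width of $M$ and $\mathbb R^n$ contains four disjoint blocks of coordinates:

- the output slots of $md$ heads, indexed by $(r,a)\in[m]\times[d]$;
- an input block of size $d+2$;
- an answer block of size $d'$;
- a steering block of size $2md\,d_k+1$.

Restricted to the steering block, the query and key matrices of these $md$ heads stack into a Gaussian matrix with one more column than rows. It is almost surely surjective and has a nonzero kernel. Fix a unit vector $w\in\mathbb R^{d_k}$, and choose $b_1,\dots,b_m$ in the steering block with

$$
\Theta_jW^Q_{(r,a)}b_j=w,\qquad \Theta_jW^K_{(r,a)}b_j=\mathbf 1\{j=r\}\,w\qquad\text{for all }r,a,j.
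$$

By adding kernel vectors, give all the $b_j$ the same norm $\beta>0$.

Choose $E$ and $p_j$ so that $h_j$ holds $(x_j,1,j)$ in the input block, $Rb_j$ in the steering block, and zeros elsewhere. Set $\gamma=R\beta/\sqrt n$. As $R\to\infty$, we have $\|h_j\|^2=R^2\beta^2+O(1)$, so $\hat h_j=(1+O(R^{-2}))h_j$ uniformly on $K$. The scores of head $(r,a)$ are therefore

$$
R^2\,\mathbf 1\{j=r\}/\sqrt{d_k}+O(R).
$$

Let the value matrix of this head copy the $a$-th coordinate of the input block into one coordinate of its slot, and set all other value entries to zero. At position $i$, the resulting $md$ numbers form a vector $y$ within $o(1)$ of $C$, with $y_r=x_r+o(1)$ for $r\le i$.

Again $\|z_i\|^2=R^2\beta^2+O(1)$, so the coordinates of $\hat z_i$ include $(y,1,i)+o(1)$. Use the coordinate $1+o(1)$ to supply the biases of $M$ through $W^G$, and let every row of $W^U$ read that same coordinate. The gated MLP can then write $M(y,i)+o(1)$ into the answer block, which $U$ reads. Since $M$ and the $F_i$ are uniformly continuous on bounded sets, the error is at most $\varepsilon/2+o(1)$. This is less than $\varepsilon$ for large $R$. ∎
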